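# On the complexity of multi-branch split cuts: NEXP-completeness when the number of branches is part of the input

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $t$-branch split cut for a polyhedron is an inequality that becomes valid when a union of $t$ split sets is removed from it. Dash, Günlük and Morán (2017) proved that these cuts give a polyhedral closure for every rational polyhedron. We determine how hard it is to recognize and to separate such cuts for rational polytopes in pure integer programs. When $t$ is part of the input, both problems are NEXP-complete, even though $t$ is written in unary. Hence, without any complexity assumption, neither problem is in P or in NP. We also show that a given cut can always be derived from split sets whose encoding length is $2^{O(t)}$ times a polynomial in the input length, so recognition is in NP for fixed $t$. For each fixed $t\ge2$, recognition is NP-complete already in dimension $t+3$. In particular, recognizing cross cuts is NP-complete in dimension five.

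## 1 Introduction

Cook, Kannan and Schrijver [9] introduced split cuts and proved that the split closure of a rational polyhedron is a polyhedron. Li and Richard [19] proposed using $t$ split disjunctions at once. The resulting inequalities are called *$t$-branch split cuts*, or *cross cuts* when $t=2$ [11]. For $t$ large enough in terms of the number of integer variables, they give every facet of the mixed-integer hull [12]. Building on work of Averkov [1], Dash, Günlük and Morán proved that the $t$-branch split closure is a polyhedron, first for $t=2$ [13] and then for every $t$ [14]. They showed that finitely many $t$-branch split sets dominate all others. Their theorem does not say how hard it is to find the set that yields a given cut or removes a given point.

For a single disjunction such questions are well studied. Separation is NP-hard for Chvátal–Gomory cuts (Eisenbrand [15]) and for split cuts (Caprara and Letchford [7]). Mahajan and Ralphs [20] showed that it is NP-complete to decide whether one split disjunction proves infeasibility. In fixed dimension the Chvátal–Gomory closure can be computed in polynomial time [6], whereas Bhardwaj and Narayanan [5] recently found split closures with exponentially many facets in dimension three. The number of split sets needed to cover a convex set is studied in [12] and [3]. We are not aware of an earlier lower bound beyond NP-hardness for recognizing or separating multi-branch split cuts.

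One might expect the problems to be only mildly harder for several disjunctions. A derivation consists of $t$ integer vectors, and large coefficients can be avoided in related proof systems. Cook, Coullard and Turán [8] showed this for Chvátal–Gomory proofs. Dadush and Tiwari [10] showed it for branch-and-bound proofs, at the price of increasing their size by a factor $O(n)$.

In this paper we show that this expectation fails. Recognizing and separating $t$-branch split cuts are complete for nondeterministic exponential time. Thus it is provably harder to optimize over the closure studied in [14], with $t$ part of the input, than to solve the integer program that it relaxes. We also show that the jump is governed by $t$ and not by the dimension, and that two disjunctions already make recognition NP-hard in fixed dimension.

### 1.1 Preliminaries

We work with polytopes $P=\{x\in\mathbb R^n: Ax\le b\}$ with integer data, and all variables are integer variables. An *integer affine function* is an affine function whose coefficients, including the constant term, are integers. Such a function $a$ defines the *split set*
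$$S(a)=\{x\in\mathbb R^n: 0<a(x)<1\}.$$
Note that $S(a)=S(1-a)$. A *$t$-branch split set* is a union of $t$ split sets, and $\mathcal T_t^*$ is the family of these unions. An inequality is a *$t$-branch split cut* for $P$ if it is valid for $P\setminus T$ for some $T\in\mathcal T^*_t$. The *$t$-branch split closure* is
$$\mathrm{Cl}_t(P)=\bigcap_{T\in\mathcal T_t^*}\mathrm{conv}(P\setminus T).$$

We call a set *$t$-coverable* if it is contained in a member of $\mathcal T_t^*$. Then $c^Tx\le\delta$ is a $t$-branch split cut exactly when $\{x\in P:c^Tx>\delta\}$ is $t$-coverable. In particular, $0^Tx\le-1$ is such a cut exactly when $P$ is $t$-coverable.

We study two problems. Unless it is fixed, $t$ is written in unary.

- **Recognition.** Given $P$, $t$ and a rational inequality, is the inequality a $t$-branch split cut for $P$?
- **Separation.** Given $P$, $t$ and a rational point $x^*$, is $x^*\notin \mathrm{Cl}_t(P)$?

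We use two classical facts.

**(F1)** If an integer linear system $Cz=d$ in $N$ unknowns has an integer solution, then it has one whose entries are bounded in absolute value by $N+1$ times the largest absolute subdeterminant of $[C\ d]$ [23, Theorem 17.1].

**(F2)** If $t$ strips cover a Euclidean ball of radius $\rho$, then one of them has width at least $2\rho/t$ (Bang [2]).

The following observation lets us force coefficients to vanish.

**Lemma 1.** *Let $B$ be a box in which the coordinates in a set $J$ range over $[-M,M]$ and the others are fixed. If fewer than $2M$ split sets cover $B$, then one of them contains $B$ and has zero coefficients on $J$.*

**Proof.** A split set with a nonzero coefficient on $j\in J$ meets each line in direction $e_j$ in an interval of length at most one. It therefore covers at most a fraction $1/(2M)$ of $B$. Every other split set contains $B$ or misses it. ∎

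### 1.2 Summary of results

Our main result, Theorem 1, is that Recognition and Separation are NEXP-complete. Hardness holds for polytopes with polynomially bounded integer data. It is not caused by the difficulty of checking validity: Recognition remains hard when the inequality is known to be a $(t+1)$-branch split cut. It is also NEXP-hard to decide whether the maximum of one coordinate over $\mathrm{Cl}_t(P)$ is $0$ or at least $1/4$. Since $\mathrm{NP}\ne\mathrm{NEXP}$, the statement "this is a $t$-branch split cut" has no certificates, in any format, that are short and verifiable in polynomial time.

Theorem 2 shows that $2^{O(t)}\varphi^{O(1)}$ bits suffice to describe a disjunction that yields a given cut, where $\varphi$ is the input length. It also shows that the exponential dependence on $t$ is necessary.

Theorem 3 treats fixed dimension. There Recognition is polynomially solvable for $t=1$, and it is NP-complete in dimension $t+3$ for each fixed $t\ge2$. Separation is NP-complete in dimension $t+3$ for each fixed $t\ge3$.

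### 1.3 Our proof technique

We reduce from systems of quadratic Diophantine equations whose solutions have exponentially many digits. The unknowns become coefficients of split sets.

We first place many small polytopes over the vertices of a cube, an arrangement also used for the lower bound in [12]. We add large boxes so that, in a cover with no split set to spare, each split set has a prescribed form in which only certain coefficients are free.

A split set with huge coefficients is very thin and is normally of little use. However, $r$ pairs of adjacent split sets can cover all of a polytope except a piece on which certain coordinates have size about $2^{-2^r}$. On that piece, a split set with coefficients up to $2^{2^r}$ acts as an open halfspace. Two such halfspaces cover a segment only if a $2\times2$ determinant of their coefficients has the right sign. Two tests of this kind enforce a multiplication.

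## 2 Diophantine systems with doubly exponential solutions

The results of this section do not involve cutting planes. They combine two known ideas, and we give proofs because we need them in a particular form. The first is a variant of the reduction of Manders and Adleman [21].

**Lemma 2.** *The following problem is NP-hard under logarithmic-space reductions. Given integers $0\le\alpha\le\beta\le H<D$, is there an integer $x\in[\alpha,\beta]$ such that $D$ divides $x(H-x)$?*

**Proof.** Subset Sum is NP-hard under logarithmic-space reductions (see [22]). Take an instance with positive integer weights $c_1,\dots,c_q$ and target $c$, where $1\le c\le\sum_j c_j$. Put $\Lambda=4\sum_jc_j$ and $e=\lceil\log_2(4q\Lambda)\rceil$. Let $m_j=p_j^e$, where $p_j$ is the $j$th prime. Let $d_j$ be the smaller of $\lfloor c_jm_j/\Lambda\rfloor$ and $\lfloor c_jm_j/\Lambda\rfloor+1$ that is not divisible by $p_j$. For $J\subseteq\{1,\dots,q\}$ define
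$$D=\prod_j m_j,\qquad x_J=\sum_{j\in J}d_j\frac{D}{m_j},\qquad H=x_{\{1,\dots,q\}}.$$
As $|d_j/m_j-c_j/\Lambda|\le 1/(4q\Lambda)$, we have
$$\Big|\frac{\Lambda x_J}{D}-\sum_{j\in J}c_j\Big|\le\frac14. \tag{1}$$
In particular $H<D$.

Since $p_j$ does not divide $H$, the number $m_j$ divides $x(H-x)$ exactly when $x\equiv0$ or $x\equiv H \pmod{m_j}$. By the Chinese remainder theorem, the integers $x\in[0,H]$ with $D\mid x(H-x)$ are exactly the numbers $x_J$.

Let $\alpha$ and $\beta$ be the smallest and largest integers $x\in[0,H]$ with $|\Lambda x/D-c|\le1/4$. They exist by (1), since $D\ge4\Lambda$. Again by (1), $x_J\in[\alpha,\beta]$ if and only if $\sum_{j\in J}c_j=c$. The construction takes logarithmic space because iterated multiplication and division do [17]. ∎

A *program* is a list of instructions that starts from the number $1$. Each instruction computes a nonnegative integer as the sum, difference, product, integer quotient or remainder of two earlier ones. A program of length $\ell$ only computes numbers up to $2^{2^\ell}$. The fact that such arithmetic can simulate polynomial space is due to Bertoni, Mauri and Sabadini [4], following Hartmanis and Simon [16].

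**Lemma 3.** *For each word $w$ let $0\le X(w)<2^{2^k}$ be an integer, where $k$ is a polynomial in $|w|$. Suppose the $i$th binary digit of $X(w)$ can be computed from $(w,i)$ in polynomial space. Then a program computing $X(w)$ can be written down in polynomial time.*

**Proof.** Let $\nu\ge k+3$ be a large enough polynomial in $|w|$, and let $N=2^\nu$. Identify the numbers $0,\dots,N-1$ with strings of $\nu$ bits. A *gate* is a map on these strings that reads and changes only three fixed bits.

Let $\Phi(c)\in\{0,1\}$ be digit number $(c\bmod 2^k)$ of $X(w)$. Then $\Phi=f_2\circ f_1^{N}\circ f_0$, where each $f_i$ is a composition of polynomially many gates. Here $f_0$ writes the initial configuration of the machine. The map $f_1$ performs one step, using scratch bits and leaving halting configurations unchanged. The map $f_2$ erases everything except the answer. By repeated squaring, $\Phi$ is obtained from gates by a polynomial number $\ell$ of compositions.

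For a map $f$ on strings define
$$E_f(u,v)=\sum_{c=0}^{N-1}u^c\,v^{N-1-f(c)}.$$
Let $b_0=N$ and $b_{i+1}=b_i^{8N}$. Call $E_f(b_i,b_{i+1})$ the *$i$th code* of $f$. If $1\le u,v\le b_i$, then $E_f(u,v)\le b_i^{2N}$. All powers used below are obtained by polynomially many squarings and divisions.

*Gates.* The string $N-1-f(c)$ is the bitwise complement of $f(c)$. So for a gate, $E_f(u,v)$ is a sum of eight monomials multiplied by $\prod_j(u^{2^j}+v^{2^j})$, where $j$ runs over the untouched bits. Hence its $i$th code has a program of length polynomial in $\nu$ and $i$.

*Substitution.* Given the $j$th code and $1\le u,v\le b_{j-1}$, take the remainder modulo $b_{j+1}-v$ and then modulo $b_j-u$. By the bound above, this gives first $E_f(b_j,v)$ and then $E_f(u,v)$.

*Composition.* The coefficient of $\omega^{N-1}$ in the polynomial $E_f(u,\omega)E_g(\omega,v)$ is $E_{g\circ f}(u,v)$. For $(u,v)=(b_i,b_{i+1})$, all its coefficients are at most $E_f(u,1)E_g(1,v)<b_{i+2}$. They are therefore the digits in base $b_{i+2}$ of its value at $\omega=b_{i+2}$. Using substitution, we get the $i$th code of $g\circ f$ from codes of $f$ and $g$ of index at least $i+3$.

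Starting with codes of index $3\ell+2$, we obtain a code of $\Phi$ of index at least two, and from it $E_\Phi(2,b_1)$. Digit number $N-2$ of this integer in base $b_1$ is $\sum_c\Phi(c)2^c$. Its remainder modulo $2^{2^k}$ is $X(w)$. ∎

**Definition 4.** A *quadratic system* in unknowns $x\in\mathbb Z_+^m$ is a finite list of equations
$$A(x)\,x_j=B(x),$$
where $A$ and $B$ are integer affine functions and $A\ge1$ on $\mathbb R^m_+$. The *height* of a solution $x$ is the largest of its entries and of the values $A(x)$ and $B(x)$ in the list.

**Proposition 5.** *For each language $L\in\mathrm{NEXP}$ there is a polynomial-time algorithm that maps a word $w$ to a quadratic system $\Sigma$ with coefficients of absolute value at most two, and to an integer $r$ in unary, with the following properties. If $w\in L$, then $\Sigma$ has a solution of height at most $2^{2^r}$. If $w\notin L$, then $\Sigma$ has no solution.*

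**Proof.** Padding the words of $L$ to a suitable exponential length gives a language in NP. Apply Lemma 2 to the padded word. The resulting numbers $\alpha,\beta,H,D$ have exponentially many digits, each computable in space polynomial in $|w|$. Lemma 3 gives a program of polynomial length $\ell$ that computes all four.

The equations $x_k=1$, $x_k=x_i+x_j$ and $x_k=x_ix_j$ fit Definition 4, the last one in the form $(x_i+1)x_j=x_k+x_j$. Division of $a$ by $b$ is expressed by $a=qb+\rho$ and $\rho+\rho'+1=b$. So, with auxiliary unknowns, the program becomes a quadratic system with a unique solution.

Add new unknowns $x,y,z,u,v$ and the equations
$$x+y=H,\qquad xy=Dz,\qquad \alpha+u=x,\qquad x+v=\beta,$$
rewritten in the same way. The system is solvable exactly when $w\in L$, and then it has a solution of height at most $2^{2^{\ell+2}}$. ∎

## 3 Covering polytopes with $t$ split sets

In this section we reduce quadratic systems to $t$-coverability in two steps, and then prove the main result.

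### 3.1 Prescribing the form of the split sets

Let the coordinates of $\mathbb R^d$ consist of $q\ge2$ disjoint *blocks* and some further coordinates, called *parameters*. Block $k$ has a distinguished coordinate $y^k_0$. An *admissible choice* is a tuple $(h_1,\dots,h_q)$ of integer linear functions in which $h_k$ involves only block $k$ and has coefficient one on $y_0^k$. The choice *covers* a set if that set lies in $S(h_1)\cup\dots\cup S(h_q)$.

**Lemma 6.** *Let $Q_1,\dots,Q_g\subseteq\mathbb R^d$ be rational polytopes. Put $s=3\lceil\log_2(q+g)\rceil$ and $t=s+q$. One can construct in polynomial time a polytope $K\subseteq\mathbb R^s\times\mathbb R^d$ with the following properties.*

*(a) If an admissible choice covers $Q_1,\dots,Q_g$, then $K$ is $t$-coverable.*

*(b) Every cover of $K$ by $t$ split sets includes $S(h_1),\dots,S(h_q)$ for an admissible choice that covers $Q_1,\dots,Q_g$.*

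*(c) If one split set contains all the $Q_j$, then $K$ is $(t+1)$-coverable.*

**Proof.** Choose an integer $M>t$ such that $Y=[-M,M]^d$ contains all $Q_j$. Let $B_k$ be the set of $y\in Y$ with $1/4\le y_0^k\le3/4$ and with all other coordinates of block $k$ equal to zero.

We assign a polytope $R_\omega\subseteq Y$ to each $\omega\in\{0,1\}^s$. Repeating binary strings three times gives $q+g$ vertices at mutual Hamming distance at least three. For $k\le q$, assign $B_k$ to the $k$th of them and to its $s$ neighbors. Assign $Q_1,\dots,Q_g$ to the remaining $g$. Assign the empty set to all other vertices.

For $w\in[0,1]^s$, the distance $\|w-\omega\|_1$ is an affine function of $w$. Let $K$ consist of all $(w,y)\in[0,1]^s\times Y$ that satisfy
$$\pi^Ty\le\gamma+M'\|w-\omega\|_1$$
for every $\omega$ and every inequality $\pi^Ty\le\gamma$ defining $R_\omega$. Here $M'$ is so large that $\pi^Ty\le\gamma+M'/2$ always holds on $Y$. The description has polynomial size because $2^s\le8(q+g)^3$. The fiber of $K$ over a vertex $\omega$ is $R_\omega$. The fiber over the midpoint of two distinct vertices is all of $Y$.

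The split sets $S(w_1),\dots,S(w_s)$ cover everything except the fibers over vertices. Also $B_k\subseteq S(h_k)$ for every admissible choice. This proves (a) and (c).

For (b), consider a cover by $t$ split sets. Say that one of them has *type $0$* if it does not involve $y$. Say that it has *type $k$* if it involves $y_0^k$ and no $y$-coordinate outside block $k$. No split set has two types.

Let $\omega\ne\omega'$ be vertices. By Lemma 1, the fiber over their midpoint lies in a split set $S(a)$ of type $0$. Since $a$ is integral at $\omega$ and $\omega'$, it is at most $0$ at one of them and at least $1$ at the other. Thus the split sets of type $0$ give distinct patterns of sides to all $2^s$ vertices, and there are at least $s$ of them.

Next let $\omega$ carry $B_k$, and let $\theta\in[1/4,3/4]$. By Lemma 1, the box $\{\omega\}\times\{y\in B_k:y_0^k=\theta\}$ lies in a split set that involves no $y$-coordinate outside block $k$. This split set must involve $y_0^k$, as otherwise its function would be integral on the box. So it has type $k$.

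Since $t=s+q$, there are exactly $s$ split sets of type $0$ and exactly one, say $S(a_k)$, of each type $k\ge1$. It follows that $S(a_k)$ contains $\{\omega\}\times B_k$ for every $\omega$ carrying $B_k$.

Replacing $a_k$ by $1-a_k$ if necessary, assume that its coefficient on $y_0^k$ is positive. As $y_0^k$ ranges over a closed interval of length $1/2$, this coefficient is one, and then $a_k(\omega,0)=0$. The vertices carrying $B_k$ affinely span $\mathbb R^s$, so $a_k(w,0)=0$ for all $w$. Hence $(a_1,\dots,a_q)$ is an admissible choice. It covers each $Q_j$, because split sets of type $0$ miss the fibers over vertices. ∎

### 3.2 Testing equations

**Lemma 7.** *Let $\Sigma$ be a quadratic system with $m$ unknowns and $e$ equations, and let $r\ge0$ be given in unary. One can construct in polynomial time an integer $t=2r+O(\log(2+r+m+e))$ and a $(t+1)$-coverable polytope $K$ with the following properties.*

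*(a) If $\Sigma$ has a solution of height at most $2^{2^r}$, then $K$ is $t$-coverable.*

*(b) If $t$ split sets cover $K$, then $\Sigma$ has a solution whose entries appear, up to sign, among their coefficients.*

*If the coefficients of $\Sigma$ are bounded by a constant, then $K$ has polynomially bounded integer data.*

**Proof.** We apply Lemma 6 with $q=2r+2$ blocks, named $F$, $G$ and $U_i,L_i$ for $1\le i\le r$. In the coordinates of their own blocks, the admissible functions are
$$h_F=y_0+\sum_{j=1}^m\xi_jy_j,\qquad h_G=y_0+\sum_{j=1}^m\eta_jy_j,\qquad h_{U_i}=y_0+u_iy_1,\qquad h_{L_i}=y_0+l_iy_1.$$
The integers $\xi_j,\eta_j,u_i,l_i$ are the free coefficients. The parameters are $\tau_0,\dots,\tau_r,\sigma,\theta$.

We specify a polytope by constraints on the parameters and by the value that each $h_k$ is to take. Each such value is linear in the parameters and affine in the free coefficients of block $k$. It therefore prescribes the coordinates of the block as linear functions of the parameters. For example, $h_{U_1}=u_1\tau_1-\tau_0$ stands for the equations $y_0=-\tau_0$ and $y_1=\tau_1$ in block $U_1$. Blocks that are not mentioned are set to zero.

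A polytope of *level $i$* has the constraints
$$\tau_0=\tfrac14,\qquad 0\le\tau_j\le\tau_{j-1}\ \ (1\le j\le i),\qquad\tau_j=0\ \ (j>i),\qquad\sigma,\theta\ge0,\qquad\sigma+\theta=\tau_i, \tag{2}$$
together with
$$h_{U_j}=u_j\tau_j-\tau_{j-1},\qquad h_{L_j}=\tau_{j-1}-l_j\tau_j\qquad(1\le j\le i). \tag{3}$$

We test two kinds of conditions at level $i$, using blocks that do not occur in (3).

- A *bound* $\chi\ge c$, where $\chi$ is a free coefficient and $c\in\{0,1\}$, is tested by one polytope. In it, the block of $\chi$ has
$$h=(\chi-c+\tfrac12)\tau_i. \tag{4}$$
- An *equation* $A\chi=B$, where $\chi$ is a free coefficient of one block and $A,B$ are integer affine functions of the free coefficients of another, is tested by two polytopes, one for each $\epsilon=\pm1$. The two blocks have, respectively,
$$h'=\epsilon(\chi\sigma-\theta),\qquad h''=\epsilon(A\theta-B\sigma)+\tfrac12\sigma. \tag{5}$$

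For $1\le i\le r$ we test $u_i\ge1$ and $1\cdot u_i=l_i$ at level $i-1$. At level $r$ we test $\eta_j\ge0$ and $1\cdot\eta_j=\xi_j$ for all $j$. At level $r$ we also test $A(\xi)\eta_j=B(\xi)$ for each equation $A(x)x_j=B(x)$ of $\Sigma$.

This gives $g=3r+3m+2e$ polytopes, all contained in $S(\tau_0)$. Let $K$ and $t$ be given by Lemma 6. If $\Sigma$ has bounded coefficients, then $M$ and $M'$ in that lemma can be taken polynomially bounded. It remains to determine which admissible choices cover the $g$ polytopes.

*Proof of (b).* Take an admissible choice that covers them. Suppose that $u_j=l_j\ge1$ for all $1\le j\le i$, which is vacuous for $i=0$. Set $\tau_j=\tau_{j-1}/u_j$ for these $j$. Then $\tau_i>0$ and all the functions in (3) vanish. In a polytope of level $i$, the points with these parameter values must therefore be covered by the functions in (4) or (5).

For a bound, this gives $\chi-c+1/2>0$, so $\chi\ge c$. For an equation, the corresponding bound has already given $\chi\ge0$. We may thus take $\sigma=\tau_i/(1+\chi)$ and $\theta=\chi\sigma$. Then $h'=0$, and so
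$$0<h''=\sigma\big(\epsilon(A\chi-B)+\tfrac12\big)\qquad\text{for }\epsilon=\pm1.$$
As $A\chi-B$ is an integer, it is zero.

So all conditions of level $i$ hold. By induction, the conditions of all levels hold, and $\xi=\eta$ is a solution of $\Sigma$.

*Proof of (a).* Put $X_i=2^{2^i}$ and $u_i=l_i=X_{i-1}$. Let $\xi=\eta$ be a solution of height at most $X_r$. Then all tested conditions hold. At level $i$ we have $0\le\chi,B\le X_i$ and $1\le A\le X_i$.

Take a point of a polytope of level $i$ that is not covered by the functions in (3). We claim that $\tau_j=1/(2X_j)$ for $j\le i$. This is true for $j=0$. If it is true for $j-1$, then $h_{U_j}=-h_{L_j}$ has absolute value at most $X_{j-1}\tau_{j-1}=1/2$. Since neither function covers the point, both vanish there. Hence $\tau_j=\tau_{j-1}/X_{j-1}=1/(2X_j)$, proving the claim.

It follows that the values in (4) and (5) are at most $(X_i+1/2)\tau_i<1$. The value in (4) is positive. In (5), the equation $A\chi=B$ gives
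$$h''=-Ah'+\tfrac12\sigma.$$
If $h'\le0$, then $h''>0$ unless $h'=\sigma=0$. The latter would give $\theta=0$, contradicting $\sigma+\theta=\tau_i>0$. So one of $h'$ and $h''$ lies in $(0,1)$, and the point is covered. ∎

### 3.3 Main result

A closure can be empty even if no single disjunction proves infeasibility. The next lemma transfers hardness from covers to closures.

**Lemma 8.** *Given a polytope $K\subseteq\mathbb R^n$ and $t\ge1$, one can construct in polynomial time a polytope $P\subseteq\mathbb R^n\times[0,1]$, with last coordinate $z$, such that:*

*(a) if $K$ is $t$-coverable, then $P\cap\{z>0\}$ is $(t+1)$-coverable and the maximum of $z$ over $\mathrm{Cl}_{t+1}(P)$ is $0$;*

*(b) otherwise, $P\cap\{z\ge1/2\}$ is not $(t+1)$-coverable and $(0,1/4)\in\mathrm{Cl}_{t+1}(P)$.*

**Proof.** Write $K=\{x:Ax\le b\}$ and choose an integer $M>t$ with $K\subseteq Y=[-M,M]^n$. Choose $M'$ so that $Ax\le b+(M'/2)\mathbf 1$ on $Y$. Let
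$$P=\{(x,z)\in Y\times[0,1]:Ax\le b+M'(1-z)\mathbf 1\}.$$
The slice of $P$ at $z=1$ is $K$, and its slices at $z\le1/2$ equal $Y$. The box $Y\times\{0\}$ has integer vertices, so it lies in $\mathrm{conv}(P\setminus T)$ for every $T\in\mathcal T_{t+1}^*$. For (a), add $S(z)$ to a cover of $K$.

For (b), let $T\in\mathcal T^*_{t+1}$. If $T$ contains $Y\times\{1/2\}$, then by Lemma 1 one of its split sets does not involve $x$. That split set misses the hyperplane $z=1$, and the other $t$ cannot cover $K\times\{1\}$. In either case $P\setminus T$ contains a point $(x,1/2)$ or a point $(x,1)$. Combining it with $(-x,0)$ or with $(-x/3,0)$, respectively, shows that $(0,1/4)\in\mathrm{conv}(P\setminus T)$. ∎

For membership in NEXP we need a quantitative form of the finite domination theorem of [14] for the family $\mathcal T_t^*$.

**Lemma 9.** *Let $P\subseteq\mathbb R^n$ be a polytope whose integer data are bounded in absolute value by $\Delta\ge2$. For each $T\in\mathcal T_t^*$ there is a $T'\in\mathcal T_t^*$, with coefficients of at most $(2n)^{O(nt)}\log\Delta$ bits, such that $\mathrm{conv}(P\setminus T')\subseteq\mathrm{conv}(P\setminus T)$.*

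**Proof.** Let $T=\bigcup_kS(a_k)$. We maintain affinely independent sets $V_k\subseteq S(a_k)$ of rational points, initially empty. In each round, use (F1) to choose an integer affine function $a_k'$ that agrees with $a_k$ on $V_k$, taking $a_k'=0$ if $V_k=\emptyset$. Let $T'=\bigcup_k S(a_k')$.

The set $P\setminus T'$ is a union of $2^t$ polytopes. If none of their vertices is in $T$, we are done. Otherwise some vertex $v$ lies in $S(a_k)\setminus S(a_k')$ for some $k$. Then $v\notin\mathrm{aff}(V_k)$, and we add $v$ to $V_k$. This happens at most $t(n+1)$ times.

Suppose each current point has numerators and a common denominator of at most $\kappa$ bits. Since $0<a_k<1$ on $V_k$, the same bound holds for the equations defining $a_k'$. By (F1) and Cramer's rule, the next point needs $O(n^2(\kappa+\log(n\Delta)))$ bits per entry. The bound follows. ∎

**Theorem 1.** *Recognition and Separation for rational polytopes, with $t$ given in unary, are NEXP-complete. They remain so for polytopes with polynomially bounded integer data. Recognition remains NEXP-hard when the inequality is known to be a $(t+1)$-branch split cut. It is also NEXP-hard to decide whether the maximum of a given coordinate over $\mathrm{Cl}_t(P)$ is $0$ or at least $1/4$.*

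**Proof.** By Lemma 9, we can guess a set $T'$ of exponential encoding length. Listing the vertices of the $2^t$ polytopes that form $P\setminus T'$ takes exponential time. We can then check an inequality directly, or check a point by linear programming. So both problems are in NEXP.

Let $L\in\mathrm{NEXP}$. Proposition 5 and Lemma 7 map a word $w$ to an integer $t$ and a $(t+1)$-coverable polytope $K$ that is $t$-coverable exactly when $w\in L$. The inequality $0^Tx\le-1$ gives the claims about Recognition. Lemma 8, with the point $(0,1/4)$ and $t+1$ branches, gives the remaining claims. The data stay polynomially bounded because $K$ lies in a box of polynomial size. ∎

By the nondeterministic time hierarchy theorem, neither problem belongs to NP.

## 4 A fixed number of branches

### 4.1 The size of a disjunction for a given cut

The bound in Lemma 9 is exponential in $n$ even for fixed $t$. For a single cut this can be avoided. As in [13, 14], we use Bang's theorem to find a split set that is not too thin.

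**Theorem 2.** *Let $c^Tx\le\delta$ be a $t$-branch split cut for a rational polytope $P$, and let $\varphi$ be their total encoding length. Then the cut can be derived from $t$ split sets of encoding length $2^{O(t)}\varphi^{O(1)}$. Hence Recognition is in NP when $t$ is fixed, or more generally when $t=O(\log\varphi)$.*

*On the other hand, for infinitely many $t$ there is a $t$-coverable polytope of encoding length $t^{O(1)}$ such that every cover by $t$ split sets has a coefficient with at least $2^{t/2-O(\log t)}$ bits.*

**Proof.** Let the data be integers bounded by $\Delta\ge2$. We write $\Gamma$ for bounds of the form $(nt\Delta)^{O(n)}$, and $\|a\|$ for the Euclidean norm of the coefficient vector of an affine function $a$. Suppose that $S(a_1),\dots,S(a_t)$ cover $C_0=\{x\in P:c^Tx>\delta\}$.

We build a binary tree with root $C_0$. A node at depth $j$ is a set
$$C=C_0\cap\{g_1\ge0,\dots,g_j\ge0\},$$
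where the $g_i$ are integer affine functions. It is disjoint from the $j$ split sets used on the path to it. Put $\Pi=\prod_{i\le j}(1+\|g_i\|)$. Empty nodes are leaves.

Let $C$ be nonempty. Call a defining inequality of its closure *tight* if it holds with equality on all of $C$. Maximize $\varepsilon\in[0,1]$ subject to the tight inequalities holding with equality and the others having slack at least $\varepsilon$. The optimum is positive, so by Cramer's rule and Hadamard's inequality it is at least $1/(\Gamma\Pi)$. Hence $C$ contains a closed ball in $\mathrm{aff}(C)$ of radius $1/(\Gamma\Pi^2)$, whose center has norm at most $\Gamma$.

The unused split sets cover this ball. Either one of them contains $\mathrm{aff}(C)$, or (F2) applies. In both cases some unused $S(a_k)$ meets the ball, and the gradient of $a_k$ along $\mathrm{aff}(C)$ has norm at most $\Gamma\Pi^2$. Thus $a_k$ agrees on $C$ with a real affine function $a^0$ satisfying $\|a^0\|\le\Gamma\Pi^2$.

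We can write $a_k-a^0=\sum_i\mu_ie_i$, where the $e_i$ are the slack functions of at most $n$ tight inequalities. Then
$$g=a_k-\sum_i\lfloor\mu_i\rfloor e_i$$
is an integer affine function that agrees with $a_k$ on $C$, and $\|g\|\le\Gamma\Pi^2$. We use $S(a_k)$ at $C$ and create the children $C\cap\{-g\ge0\}$ and $C\cap\{g-1\ge0\}$.

The tree has depth at most $t$. Passing to a child replaces $\Pi$ by at most $\Gamma\Pi^3$. So $\log\Pi\le3^t\log\Gamma$ throughout.

Now fix $k$. Consider the vertices of the closures of all nodes at which $S(a_k)$ is used, and choose an affine basis among them. These at most $n+1$ points, and the values of $a_k$ at them, have encoding length $2^{O(t)}\varphi^{O(1)}$. By (F1), an integer affine function $a_k'$ of such length agrees with $a_k$ on all these nodes. A point of $C_0$ outside every $S(a'_k)$ would descend to an empty leaf. Hence the sets $S(a_k')$ cover $C_0$. This can be verified by solving $2^t$ linear programs, which proves the first part.

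For the second part, apply Lemma 7 to the system $x_0=2$, $x_i=x_{i-1}^2$ $(1\le i<r)$. Its only solution has height at most $2^{2^r}$ and contains the entry $2^{2^{r-1}}$. Here $t=2r+O(\log r)$. ∎

### 4.2 Cross cuts in dimension five

With only two split sets, the construction of Lemma 6 is not available. Instead we place one test in each of the four quadrants that a cross leaves uncovered.

**Lemma 10.** *It is NP-hard to decide whether a rational polytope in $\mathbb R^5$ is $2$-coverable.*

**Proof.** Take an instance $\alpha,\beta,H,D$ of the problem in Lemma 2. We use coordinates $(y,z)\in\mathbb R^2\times\mathbb R^3$. Let $\Omega$ be the octagon in the plane $z=0$ with vertices
$$(\tfrac12,\tfrac12)+(\pm\tfrac14,\pm\tfrac35)\qquad\text{and}\qquad(\tfrac12,\tfrac12)+(\pm\tfrac35,\pm\tfrac14).$$

*Covers of $\Omega$.* Suppose $S(F)\cup S(G)\supseteq\Omega$. The midpoint of any two distinct points of $\{0,1\}^2$ is in $\Omega$. So these four points have four different patterns of sides, and each split set divides them into two pairs. The pairs cannot be the diagonals, which intersect.

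After relabeling, and replacing $F$ by $1-F$ or $G$ by $1-G$ if necessary, we may assume the following on the unit square. We have $F\le0$ on the side $y_1=0$ and $F\ge1$ on the side $y_1=1$, and likewise for $G$ and $y_2$. Then $S(G)$ misses the four points $(\frac12,\frac12)+(\pm\frac14,\pm\frac35)$, so $S(F)$ contains them. Since $F$ has integer coefficients, this forces $F=y_1$ on $z=0$. By symmetry,
$$F=y_1+\xi^Tz,\qquad G=y_2+\eta^Tz\qquad\text{with }\xi,\eta\in\mathbb Z^3. \tag{6}$$

For $c\in\{0,1\}^2$, let $y_i^c$ be $y_i$ if $c_i=0$ and $1-y_i$ if $c_i=1$. Define $F^c$ and $G^c$ in the same way from $c_1$ and $c_2$. For $\lambda\in[0,1]$ let
$$\phi_{c,\lambda}=\lambda F^c+(1-\lambda)G^c=\lambda y_1^c+(1-\lambda)y_2^c+\zeta^Tz,\qquad \zeta=(-1)^{c_1}\lambda\xi+(-1)^{c_2}(1-\lambda)\eta. \tag{7}$$
A polytope lies in $S(F)\cup S(G)$ exactly when it misses the four sets $\{F^c\le0,\ G^c\le0\}$. By separation in the plane, this holds exactly when for each $c$ some $\phi_{c,\lambda}$ is positive on the polytope.

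*Construction.* For each $c$ consider a linear system in $(\lambda,\zeta)$. It consists of $1/3\le\lambda\le1/2$, the bounds $|\zeta_i|\le D$, and the following conditions.

| $c$ | conditions |
|---|---|
| $(0,0)$ | $\lambda=1/2,\quad\zeta_1=0,\quad\zeta_3=0$ |
| $(0,1)$ | $\lambda=1/2,\quad\zeta_2=0,\quad\alpha\le\zeta_1\le\beta$ |
| $(1,1)$ | $\lambda=1/3,\quad3\zeta_1-\zeta_2=H$ |
| $(1,0)$ | $3D(1-2\lambda)+\zeta_1=0,\quad3\zeta_2+\zeta_3=0$ |

Write each equation as two inequalities. Relax every inequality by $\rho=1/(100D)$ and make it strict. Each resulting inequality has the form
$$\kappa_1\lambda+\kappa_2(1-\lambda)+\gamma^T\zeta>0,$$
with coefficients of size $O(D)$. Associate with it the point given by $(y_1^c,y_2^c,z)=\varepsilon(\kappa_1,\kappa_2,\gamma)$, where $1/\varepsilon$ is a sufficiently large absolute constant times $D^2$. By (7), $\phi_{c,\lambda}$ is positive at this point exactly when the inequality holds.

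Let $K$ be the convex hull of $\Omega$ and these points. Their number is constant, so inequalities for $K$ can be computed in polynomial time.

*A solution gives a cover.* Let $x$ solve the instance. Put $x'=H-x$ and $v=xx'/D$, so that $x,x',v\in[0,D)$. Take $\xi=(x,x',v)$ and $\eta=(-x,x',-v)$. In the order of the table, choose $\lambda=\frac12,\ \frac12,\ \frac13$ and $\frac12-\frac{x}{6D}$. The corresponding vectors $\zeta$ are
$$(0,x',0),\qquad(x,0,v),\qquad(x/3,-x',v/3),\qquad(-x,v/3,-v).$$
They satisfy the four systems. So each $\phi_{c,\lambda}$ is positive at the points associated with $c$. It is positive on $\Omega$ because $1/3\le\lambda\le1/2$.

A point associated with $c'\neq c$ is within distance $O(\varepsilon D)$ of $(c',0)$, where $\phi_{c,\lambda}\ge1/3$. The gradient of $\phi_{c,\lambda}$ has norm $O(D)$, so the function is positive at that point too. Thus $K$ is covered.

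*A cover gives a solution.* Any cover of $K$ has the form (6). For each $c$, some $\lambda$ and the vector $\zeta$ in (7) satisfy the relaxed system. The first two systems have $|\lambda-1/2|<\rho$ and $|\zeta_i|<D+\rho$. Solving for $\xi_i$ and $\eta_i$ gives $|\xi_i|,|\eta_i|\le4D$.

The equations of these two systems now show that the integers $\xi_1+\eta_1$, $\xi_3+\eta_3$ and $\xi_2-\eta_2$ have absolute value below $2\rho(1+8D)<1$. Hence $\xi=(x,x',v)$ and $\eta=(-x,x',-v)$ for some integers $x,x',v$. In the second system $\zeta_1=x$, so $\alpha\le x\le\beta$.

In the third system $3\zeta_1-\zeta_2=3(1-2\lambda)x+x'$. This gives $|x+x'-H|<\rho(1+24D)<1$, so $x'=H-x$.

In the fourth system put $\mu=1-2\lambda$. Then $|3D\mu-x|<\rho$ and $|3\mu x'-v|<\rho$. Therefore
$$|xx'-Dv|\le|x'|\,|x-3D\mu|+D\,|3\mu x'-v|<5D\rho<1.$$
So $x(H-x)=Dv$, and $x$ solves the instance. ∎

**Theorem 3.** *For rational polytopes in fixed dimension, Recognition with $t=1$ is solvable in polynomial time. For each fixed $t\ge2$, Recognition is NP-complete in dimension $t+3$. For each fixed $t\ge3$, Separation is NP-complete in dimension $t+3$.*

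**Proof.** Let $t=1$, and assume that $C=\{x\in P:c^Tx>\delta\}$ is nonempty. Then $C\subseteq S(a)$ exactly when $0\le a\le1$ at all vertices of the closure of $C$, with strict inequalities at the vertices that lie in $C$. After clearing denominators, this is an integer program of polynomial size in the $n+1$ coefficients of $a$. Lenstra's algorithm [18] solves it.

Lemma 10 gives the hardness of $t$-coverability for $t=2$. Replacing $K$ by the polytope $P\cap\{z\ge1/2\}$ of Lemma 8 raises both $t$ and the dimension by one. This gives the hardness of Recognition for all $t\ge2$. Using $P$ itself in the last such step gives the hardness of Separation for $t\ge3$. For fixed $n$ and $t$, both problems are in NP by Lemma 9. ∎

## 5 Concluding remarks

### 5.1 Mixed-integer sets

Bounded pure integer sets are special mixed-integer sets. So all our hardness results hold for mixed-integer programs and for possibly unbounded polyhedra. We have stated and proved the upper bounds only for pure integer polytopes.

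### 5.2 Branch-and-bound proofs

The split sets used in a branch-and-bound proof of infeasibility cover the polytope. Conversely, branching on every member of a cover gives such a proof. By Theorem 1, it is therefore NEXP-complete to decide whether a rational polytope has a branch-and-bound proof of infeasibility with at most $t$ *distinct* split disjunctions, for $t$ in unary.

Our reduction uses each disjunction in many subproblems, so it does not settle the complexity of minimizing the number of nodes. It also separates only $t$ from $t+1$ split sets, and we do not know how hard it is to approximate the least $t$. Finally, Theorem 3 leaves open the complexity of separating cross cuts in fixed dimension.
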